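# A Normal Form for Fixed-Point Task Encodings via Auto-Regressive Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-backward (FB) models for zero-shot reinforcement learning summarize a reward $r$ by a vector $z\in\mathbb R^d$. When the features depend on the task, $z$ must solve the fixed-point equation $z=\mathbb E[r(s)B(s,z)]$. Cetin, Touati and Ollivier make this equation uniquely solvable by taking $B$ auto-regressive. We ask how much is lost by this choice.

First, every FB model whose equation has a unique solution for all rewards can be rewritten as an auto-regressive model with $d$ blocks and dimension $d(d+1)/2$, whatever the number of states. The policies and the predicted successor measures are unchanged. For smooth features, a quadratic bound still holds if the solution is unique only for generic rewards.

Second, both numbers are optimal for every $d$. Antisymmetric features always have a unique fixed point, yet an auto-regressive code with $d(d+1)/2-1$ features misses it for almost every reward. With $d-1$ blocks, one may need as many features as there are states.

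## 1 Introduction

An FB model (Touati & Ollivier, 2021; Touati et al., 2023) responds to a new reward by correlating it with $d$ features and running a policy indexed by the result. Cetin et al. (2024) let the features depend on the task vector itself. To keep the resulting circular definition solvable, they allow each block of features to read only the earlier blocks of the vector.

This triangular structure is sufficient for a unique solution. Is it necessary? Could another form of dependence give much more expressive task encodings, while still assigning a single vector to each reward? The universal approximation theorem of Cetin et al. does not decide this. Its first block has one feature per state, so the reward is not compressed.

We answer both questions, with bounds that do not involve the number of states.

- Every model with unique fixed points has an auto-regressive normal form with blocks of sizes $d,d-1,\dots,1$ (Theorem 3.1).
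- For $C^1$ features, it is enough that a dense set of rewards have at most $m$ fixed points. Then $md(3d+1)/2$ auto-regressive features recover all nondegenerate fixed points of every reward (Theorem 3.2).
- If uniqueness holds only on a ball and the encoding is Lipschitz, the error on a smaller ball decays exponentially with the number of blocks. No contraction is assumed (Theorem 3.3).
- The dimension $d(d+1)/2$ is exactly optimal, even when only an optimal policy is requested (Theorem 4.1, Corollary 4.2). The number of blocks is optimal too (Theorem 4.3).

## 2 Preliminaries: Notation, Task-Dependent Features

**Rewards and features.** Let $S$ be a set of $N$ states, with a data distribution $\rho>0$. Rewards form the Euclidean space $\mathcal R=L^2(\rho)$. All maps are assumed Borel, and "almost every" refers to Lebesgue measure. For $B\colon S\times\mathbb R^d\to\mathbb R^d$, write
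$$B_zr=\mathbb E_{s\sim\rho}[r(s)B(s,z)].$$
A *fixed point* of $r$ is a solution of $z=B_zr$.

Let $W_z\subset\mathcal R$ be the span of the $d$ components of $B(\cdot,z)$. The *cell* $C_z=\{r:B_zr=z\}$ is either empty or a translate of $W_z^\perp$.

**Definition 2.1.** $B$ is *well-posed* if each reward $r$ has exactly one fixed point, denoted $\zeta(r)$.

The map $\zeta$ has a Borel graph, so it is Borel.

**FB models.** An FB model also has a map $F(s,a,z)\in\mathbb R^d$ and policies $\pi_z(s)=\arg\max_aF(s,a,z)^\top z$. It models the density of the successor measure of $\pi_z$ by $F(s,a,z)^\top B(s',z)$. If this model is exact, any fixed point of $r$ indexes an optimal policy for $r$ (Cetin et al., 2024, Theorem 3.2). We never assume exactness.

**Auto-regressive features.** A feature map $\tilde B(s,y)$ is *auto-regressive* with block sizes $m_1,\dots,m_K$ if its $k$-th block depends only on $s$ and on the blocks $y_1,\dots,y_{k-1}$. It is well-posed, and we call its fixed point $\xi(r)$ the *code* of $r$. A *decoder* is a function of the code.

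Let $V_k(r)$ be the span of the first $k$ blocks of $\tilde B(\cdot,\xi(r))$, with $V_0=\{0\}$. The rewards that share their first $k$ code blocks with $r$ form the affine space
$$H_k(r)=r+V_k(r)^\perp .$$
The spaces $V_1,\dots,V_{k+1}$ are constant on $H_k(r)$. We denote by $p_k\in H_k(r)$ the orthogonal projection of $r$ onto $V_k(r)$.

**Building features from a rule.** Suppose a rule maps $(V_k,p_k)$ to a space $U\supset V_k$ of dimension at most $\dim V_k+m_{k+1}$. Enlarge $U$ to exactly that dimension with vectors from a fixed basis, and call the result $V_{k+1}$. Let block $k+1$ be a Gram–Schmidt basis of $V_{k+1}\cap V_k^\perp$.

Since $p_k=\sum_{j\le k}y_j^\top\tilde B_j(\cdot,y)$, this defines orthonormal auto-regressive features. Each $y$ is the code of the reward
$$p(y)=y^\top\tilde B(\cdot,y).$$
In the upper bounds we assume that $N$ is at least the announced dimension. Otherwise a basis of $\mathcal R$ does the same job with fewer features.

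## 3 From Fixed-Point Features to Auto-Regressive Features

### 3.1 A Normal Form for Well-Posed Models

**Intuition: a wrong guess still reveals a useful feature.** Suppose we guess a task vector $z'$ and measure the reward against $W_{z'}$, while the true vector is $z\ne z'$. Uniqueness makes the cells $C_z$ and $C_{z'}$ disjoint. Affine spaces with independent normal spaces always meet, so $W_z$ and $W_{z'}$ share a direction. We have therefore measured one of the $d$ directions that we needed. The same reasoning applies again among the rewards consistent with the measurements.

**Formal description.** At each step, we guess the fixed point of the projected reward and append its features. This is the rule
$$U=V_k+W_{\zeta(p_k)}.\tag{1}$$

**Theorem 3.1.** *Let $B$ be well-posed, of dimension $d$. Rule (1) defines orthonormal auto-regressive features $\tilde B$ with block sizes $d,d-1,\dots,1$. The decoder $\psi(y)=\zeta(p(y))$ satisfies*
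$$\psi(\xi(r))=\zeta(r)\quad\text{for every reward }r.$$
*Moreover, for every $F$ there is an $\tilde F$ such that, for all $s,a,s',y$ and for $z=\psi(y)$,*
$$\tilde F(s,a,y)^\top\tilde B(s',y)=F(s,a,z)^\top B(s',z),\qquad \tilde F(s,a,y)^\top y=F(s,a,z)^\top z.$$

Thus the two models give every reward the same policy, the same estimated $Q$-function and the same estimated successor measure. The proofs for this section are in Appendix A.

### 3.2 Generic Uniqueness and Several Fixed Points

**Intuition: cells can only cross at degenerate points.** Well-posedness is a strong requirement. Even the scalar equation $z=b+xz$, where $b$ and $x$ are two coordinates of the reward, fails it at $x=1$. In this example any two cells meet, and a wrong guess reveals no direction of $W_z$.

We therefore need a second measure of progress. For $B$ of class $C^1$ in $z$, set
$$J_z(r)=\det\big(I-\partial_z(B_zr)\big).$$
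However complicated $B$ is, $J_z$ is a polynomial in $r$ of degree at most $d$. Call a fixed point $z$ of $r$ *regular* if $J_z(r)\neq0$.

Generic uniqueness forces $J_z$ to vanish where $C_z$ crosses the cell of a suitable guess. As a result, each guess either reveals a direction of $W_z$ or lowers the degree of $J_z$ on the remaining part of $C_z$.

**Theorem 3.2.** *Let $B$ be $C^1$ in $z$. Assume that the rewards with at most $m$ fixed points are dense in $\mathcal R$. Then there are auto-regressive features with $2d$ blocks and total dimension*
$$m\,\frac{d(3d+1)}2$$
*such that the code of any reward $r$ determines a list of at most $m$ fixed points of $r$, including all the regular ones.*

If the components of $B(\cdot,z)$ are linearly independent for all $z$, almost every reward has only regular fixed points. Indeed, $\{(r,z):B_zr=z\}$ is then a $C^1$ manifold of dimension $N$, and Sard's theorem applies to its projection onto $\mathcal R$.

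### 3.3 Uniqueness for Bounded Rewards

A trained model may be well-behaved only for rewards of moderate norm. Cells that are disjoint inside a ball need not share a normal direction, but rule (1) still converges.

**Theorem 3.3.** *Assume that each reward with $\|r\|\le4$ has a unique fixed point $\zeta(r)$, and that $\zeta$ is $L$-Lipschitz on this ball. Apply rule (1) with $K\ge d$ blocks of size $d$, extending $\zeta$ by $0$ outside the ball. Then*
$$\|\zeta(p_K)-\zeta(r)\|\le 6L\,2^{-K/(2d)}\qquad\text{whenever }\|r\|\le1.$$

So $O(d^2\log(2+L/\varepsilon))$ auto-regressive features give precision $\varepsilon$.

## 4 Lower Bounds

### 4.1 Antisymmetric Features

Take $N=d(d+1)/2$. Identify rewards linearly with pairs $(b,X)$, where $b\in\mathbb R^d$ and $X$ is an antisymmetric $d\times d$ matrix. Define $B$ by
$$B_z(b,X)=b+Xz.\tag{2}$$
The matrix $I-X$ is always invertible, so $B$ is well-posed, with $\zeta(b,X)=(I-X)^{-1}b$. For $d=2$ the equations read $z_1=b_1+xz_2$ and $z_2=b_2-xz_1$, so each coordinate depends on the other.

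**Theorem 4.1.** *For the features (2), every auto-regressive code $\xi$ of dimension less than $d(d+1)/2$ and every decoder $\psi$ satisfy*
$$\psi(\xi(r))\ne\zeta(r)\quad\text{for almost every }r.$$
*Moreover, for each open ball $\Omega$ there is an $\varepsilon>0$ such that all these pairs satisfy $\sup_\Omega\|\psi\circ\xi-\zeta\|\ge\varepsilon$.*

*If $X$ ranges over symmetric matrices instead, the same statements hold within $\{X\prec I\}$, with threshold $N=d(d+3)/2$.*

The proof compares volumes. Sliding rewards along the level sets of an auto-regressive code preserves volume. Sliding them along the cells of (2) changes it, because $\det(I-X)$ varies.

The symmetric example satisfies the assumption of Theorem 3.2 with $m=1$. So generic uniqueness allows strictly harder encodings than uniqueness everywhere.

The threshold also applies when the goal is to act optimally.

**Corollary 4.2.** *For each $d$, there are a finite deterministic MDP and a set of tasks with nonempty interior such that:*

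1. *a well-posed encoding of dimension $d$ determines an optimal policy for each task;*
2. *no auto-regressive code of dimension less than $d(d+1)/2$ does.*

### 4.2 The Number of Blocks

Take $S=\{0,\dots,N-1\}$ with $N\geq2$, and set $\phi_t(s)=t^s/\rho(s)$. Then $\langle r,\phi_t\rangle=\sum_sr(s)t^s$ evaluates the reward as a polynomial. Iterate this polynomial:
$$\zeta_0=0,\qquad \zeta_i(r)=\langle r,\phi_{\zeta_{i-1}(r)}\rangle\quad(1\le i\le d).\tag{3}$$
The encoding $\zeta=(\zeta_1,\dots,\zeta_d)$ is itself auto-regressive, with $d$ blocks of size one.

**Theorem 4.3.** *For (3), any auto-regressive code with fewer than $d$ blocks and dimension less than $N$, followed by any decoder, fails to recover $\zeta(r)$ for almost every $r$. On each open ball, the uniform error of such pairs is bounded away from zero.*

With $d=3$, this shows that the two-block universal approximation theorem of Cetin et al. (2024, Theorem A.3) fails at every total dimension below $N$.

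The same functions show that Theorem 3.2 needs a dimension growing linearly with $m$.

**Proposition 4.4.** *Let $d=1$ and $B(\cdot,z)=\phi_z$, so that a dense set of rewards has at most $N-1$ fixed points. An auto-regressive code of dimension less than $N$, followed by any decoder, outputs a fixed point only for a null set of rewards.*

The proofs for this section are in Appendix B.

### 4.3 Discussion

**Continuous features.** The features built above may be discontinuous. For any task distribution and any $\eta>0$, Lusin's theorem lets us replace the blocks and the decoder of Theorem 3.1 by continuous maps that agree with them on tasks of total probability at least $1-\eta$. The block sizes do not change.

**Limitations.** These results concern expressivity, with exact expectations. The constructions solve fixed-point equations inside the feature map, and we do not bound the size of a network that does so. The gaps $\varepsilon$ come from compactness and are not explicit. The tasks in Corollary 4.2 are built for the separation.

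The constant in Theorem 3.2 remains open. For $m=1$, the best dimension lies between $d(d+3)/2$ and $d(3d+1)/2$.

## 5 Related Work

Ollivier (2025a,b) studies optimal linear task encodings under reward priors. Zheng et al. (2026) show that exact FB factorizations over state-action pairs need one dimension per pair. Our results compare nonlinear encodings with each other, and apply to inexact models of any dimension.

The rank argument in Theorem 3.1 adapts the classical conversion of unambiguous certificates into decision trees or protocols (Blum & Impagliazzo, 1987; Yannakakis, 1991). Versions for linear queries over $\mathbb F_2$ appear in Zhang & Shi (2010) and in *Hitting is Nullstellensatz in disguise* (2026, Section 9.1). For Boolean queries, Ambainis & Kokainis (2015) obtain a nearly quadratic separation. Here, over the reals, the two bounds coincide exactly.

Karchmer et al. (1994) treat boundedly many certificates in communication complexity, and lowering a polynomial's degree by queries is also a familiar device (Midrijānis, 2004). Theorem 3.2 applies these ideas to the Jacobian determinant. This is what lets it handle cells that overlap with infinite multiplicity. Theorem 3.3 uses a determinant potential, as in the ellipsoid method, and (3) is a form of pointer chasing.

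When $B$ is affine in $z$, well-posedness gives an affine space of invertible matrices. Such a space has dimension at most $d(d-1)/2$, by results of Quinlan (2011) and de Seguins Pazzis, so $d(d+1)/2$ linear features suffice in that case. The extremal real spaces are built from triangular and antisymmetric pieces (de Seguins Pazzis, 2013). Theorem 3.1 gives the same count for arbitrary dependence on $z$, where no bounded number of linear features suffices.

For $d=2$, the cells of (2) form the Hopf fibration of $\mathbb R^3$ by skew lines (see Ovsienko & Tabachnikov, 2013). Antisymmetric terms also appear in monotone equilibrium networks (Winston & Kolter, 2020). Rabin (1972) proved a quadratic lower bound for solving linear equations from scalar products with the rows. Theorem 4.1 allows arbitrary linear measurements, and rests on the volume preservation familiar from coupling flows (Dinh et al., 2015).

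## 6 Conclusions

Auto-regressive structure is not necessary for task inference to have a unique solution. It can, however, reproduce every model with this property, using $d$ blocks and $d(d+1)/2$ features, and neither number can be lowered. For smooth features, an advantage in dimension that is more than quadratic in recovering regular fixed points requires many fixed points to coexist.

## References

- Ambainis, A., Kokainis, M. (2015). Almost quadratic gap between partition complexity and query/communication complexity. arXiv:1512.00661.
- Blum, M., Impagliazzo, R. (1987). Generic oracles and oracle classes. FOCS.
- Cetin, E., Touati, A., Ollivier, Y. (2024). Finer behavioral foundation models via auto-regressive features and advantage weighting. arXiv:2412.04368.
- de Seguins Pazzis, C. (2013). Large affine spaces of non-singular matrices. Trans. AMS. arXiv:1102.2493.
- Dinh, L., Krueger, D., Bengio, Y. (2015). NICE: Non-linear independent components estimation. ICLR Workshop.
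- *Hitting is Nullstellensatz in disguise* (2026). arXiv:2612.37676.
- Karchmer, M., Newman, I., Saks, M., Wigderson, A. (1994). Non-deterministic communication complexity with few witnesses. JCSS.
- Midrijānis, G. (2004). Exact quantum query complexity for total Boolean functions. Preprint.
- Ollivier, Y. (2025a). Which features are best for successor features? arXiv:2502.10790.
- Ollivier, Y. (2025b). Tackling the zero-shot RL loss directly. arXiv:2502.10792.
- Ovsienko, V., Tabachnikov, S. (2013). On fibrations with flat fibres. Bull. LMS.
- Quinlan, R. (2011). Spaces of matrices without non-zero eigenvalues in their field of definition, and a question of Szechtman. Linear Algebra Appl.
- Rabin, M. O. (1972). Solving linear equations by means of scalar products. In *Complexity of Computer Computations*.
- Touati, A., Ollivier, Y. (2021). Learning one representation to optimize all rewards. NeurIPS.
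- Touati, A., Rapin, J., Ollivier, Y. (2023). Does zero-shot reinforcement learning exist? ICLR.
- Winston, E., Kolter, J. Z. (2020). Monotone operator equilibrium networks. NeurIPS.
- Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. JCSS.
- Zhang, Z., Shi, Y. (2010). On the parity complexity measures of Boolean functions. Theoret. Comput. Sci.

## A Normal Forms: Proofs

### A.1 Proof of Theorem 3.1

Let $q(z,V)=\dim(V+W_z)-\dim V$. This counts the directions of $W_z$ that are still missing from $V$.

**Lemma A.1.** *If $V\subset U$, then $q(z,U)\le q(z,V)$. If equality holds and $r-r'\in V^\perp$, then $r+(V+W_z)^\perp$ meets $r'+U^\perp$.*

*Proof of the lemma.* We have $q(z,U)=\dim(V+W_z)-\dim((V+W_z)\cap U)$, and this intersection contains $V$. In case of equality it equals $V$. Taking orthogonal complements gives $(V+W_z)^\perp+U^\perp=V^\perp$, which contains $r-r'$. ∎

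*Proof of Theorem 3.1.* We build the blocks by induction on $k$, maintaining
$$q(\zeta(r),V_k(r))\le d-k\quad\text{for every }r.\tag{4}$$
This is clear for $k=0$. Assume it for some $k<d$, and fix $r$. Put $z=\zeta(r)$, $z'=\zeta(p_k)$ and $U=V_k+W_{z'}$.

Since $V_k(p_k)=V_k(r)$, applying (4) to $p_k$ shows that $U$ has at most $d-k$ more dimensions than $V_k$. So block $k+1$ can be built with size $d-k$.

If $z=z'$, then $q(z,U)=0$. Otherwise, the spaces $r+(V_k+W_z)^\perp\subset C_z$ and $p_k+U^\perp\subset C_{z'}$ are disjoint, and Lemma A.1 gives $q(z,U)<q(z,V_k)$. As $V_{k+1}\supset U$, (4) holds at $k+1$.

At $k=d$ we obtain $W_z\subset V_d$. Hence $B_zp_d=B_zr=z$, so $\zeta(p_d)=z$. Since $p_d=p(\xi(r))$, this proves the decoding formula.

Now take any $y$, and let $z=\psi(y)$. The reward $p(y)$ has code $y$, so $W_z$ lies in the span of $\tilde B(\cdot,y)$. Set
$$\Gamma(y)=\mathbb E_{s\sim\rho}[B(s,z)\tilde B(s,y)^\top].$$
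By orthonormality, $B(s,z)=\Gamma(y)\tilde B(s,y)$. Also $\Gamma(y)y=B_zp(y)=z$. So $\tilde F(s,a,y)=\Gamma(y)^\top F(s,a,z)$ satisfies both identities. ∎

### A.2 Proof of Theorem 3.2

Let $O_j$ be the set of rewards with at least $j$ regular fixed points. It is open by the implicit function theorem. The density assumption therefore gives $O_{m+1}=\emptyset$.

**The rule.** Given $H_k=p_k+V_k^\perp$, let $j\le m$ be the largest integer such that $H_k$ meets $O_j$. Choose $\hat r\in H_k\cap O_j$, and let $\hat z_1,\dots,\hat z_j$ be its regular fixed points. Set
$$U=V_k+W_{\hat z_1}+\dots+W_{\hat z_j}.$$
To make this rule Borel, project a fixed dense sequence onto $H_k$ and take its first term in $O_j$. The regular fixed points vary continuously on $O_j\setminus O_{j+1}$.

**The potential.** Fix a reward $r$ and a regular fixed point $z$ of $r$. Let $q_k=q(z,V_k(r))$. Let $e_k$ be the degree of the restriction of $J_z$ to
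$$C_z\cap H_k=r+(V_k+W_z)^\perp.$$
This restriction is nonzero at $r$. So $q_k$ and $e_k$ lie in $\{0,\dots,d\}$, and both are nonincreasing in $k$. We claim that
$$q_{k+1}=q_k>0\quad\Longrightarrow\quad e_{k+1}<e_k.\tag{5}$$

Assume $q_{k+1}=q_k>0$. Then $q(z,U)=q(z,V_k)>0$, so $z$ is none of the $\hat z_i$. Let $\Lambda=\hat r+U^\perp$. This space is contained in $H_k$ and in every $C_{\hat z_i}$. By Lemma A.1, $\Lambda\cap C_z$ is nonempty, so it is a translate of $(U+W_z)^\perp$.

We show that $J_z$ vanishes on $\Lambda\cap C_z$. Suppose instead that $J_z(r')\ne0$ at some point $r'$ of this set. Then every reward near $r'$ has a regular fixed point near $z$, and hence distinct from all the $\hat z_i$. The polynomial $\prod_iJ_{\hat z_i}$ is nonzero at $\hat r$, so it is nonzero on a dense subset of $\Lambda$. A point of that subset near $r'$ has at least $j+1$ regular fixed points and lies in $H_k$. This contradicts the choice of $j$.

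The spaces $\Lambda\cap C_z$ and $r+(U+W_z)^\perp$ are translates of each other inside $C_z\cap H_k$, where $J_z$ has degree $e_k$. The restrictions of $J_z$ to them therefore have the same homogeneous part of degree $e_k$. This part is zero for the first space, hence also for the second. The second contains $C_z\cap H_{k+1}$, which proves (5).

**Counting.** By (5), $q_k+e_k$ decreases strictly as long as $q_k>0$. Therefore
$$q_k\le\min(d,2d-k)\qquad(0\le k\le2d).$$
At step $k$, this bound involves only the first $k$ blocks. It holds for every reward and each of its regular fixed points, in particular for the pairs $(\hat r,\hat z_i)$. So block $k+1$ can be built with size $m\min(d,2d-k)$. Summing over $0\le k<2d$ gives $md(3d+1)/2$.

**Decoding.** The code determines $H=H_{2d}(r)$. List all $z$ that are regular fixed points of some reward in $H$. This includes the regular fixed points of $r$.

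For each listed $z$ we have $q_{2d}=0$, so $H\subset C_z$ and $z$ is a fixed point of $r$. Moreover, $J_z$ is not identically zero on $H$. If $m+1$ points were listed, the product of their polynomials $J_z$ would be nonzero at some point of $H$. That point would belong to $O_{m+1}=\emptyset$. ∎

### A.3 Proof of Theorem 3.3

Fix $r$ with $\|r\|\le1$, and let $z=\zeta(r)$. For the analysis, also define $V_{K+1}=V_K+W_{\zeta(p_K)}$. Define $\delta\in(0,1]$ by $1+\delta^{-2}=2^{K/d}$. Call an index $k\in\{0,\dots,K\}$ *good for $r$* if $\|\zeta(p_k)-\zeta(r)\|\le2L\delta$.

Let $\Phi\colon\mathcal R\to\mathbb R^d$ be the coordinate map of an orthonormal family whose span contains $W_z$. Thus $\Phi\Phi^*=I$. Let $\Pi_k$ be the projector onto $V_k^\perp$, and set
$$\Sigma_k=\Phi\Pi_k\Phi^*+\delta^2I,\qquad x_k=\Phi\Pi_kr=\Phi(r-p_k).$$
Then $\Sigma_{k+1}\preceq\Sigma_k$. The formula for least-norm solutions gives
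$$x^\top\Sigma_k^{-1}x=\min\{\|v\|^2+\|w\|^2:\ x=\Phi\Pi_kv+\delta w\}.$$
In particular, $x_k^\top\Sigma_k^{-1}x_k\le1$.

Suppose that $x_k^\top\Sigma_{k+1}^{-1}x_k\le4$. Write $x_k=\Phi\Pi_{k+1}v+\delta w$ with $\|v\|^2+\|w\|^2\le4$, and put
$$r'=p_k+\Pi_{k+1}v,\qquad r''=r'+\delta\Phi^*w.$$
Both rewards have norm at most $1+2\sqrt2<4$. Since $W_{\zeta(p_k)}\subset V_{k+1}$, we have $\zeta(r')=\zeta(p_k)$. Since $\Phi r''=\Phi r$, we have $\zeta(r'')=z$. As $\|r'-r''\|\le2\delta$, the index $k$ is good.

Hence, if $k$ is not good, the matrix $\Sigma_k^{1/2}\Sigma_{k+1}^{-1}\Sigma_k^{1/2}\succeq I$ has an eigenvalue above $4$, so $\det\Sigma_k>4\det\Sigma_{k+1}$. On the other hand,
$$\det\Sigma_0/\det\Sigma_{K+1}\le(1+\delta^{-2})^d=2^K.$$
So at most $K/2$ of the $K+1$ indices are not good for $r$.

The reward $p_K$ also has norm at most $1$, and it generates the same sequence $p_0,\dots,p_K$. Some index is therefore good for both $r$ and $p_K$. It follows that
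$$\|\zeta(p_K)-\zeta(r)\|\le4L\delta\le4\sqrt2\,L\,2^{-K/(2d)}.\qquad∎$$

## B Lower Bounds: Proofs

### B.1 Two Lemmas on Auto-Regressive Codes

**Lemma B.1.** *Let $\xi$ be the code of auto-regressive features $\tilde B$.*

*(a) A Borel set that is null within every level set of $\xi$ is null in $\mathcal R$.*

*(b) For each $y$, let $w(y)\in\mathcal R$ be orthogonal to all components of $\tilde B(\cdot,y)$. Then $T(r)=r+w(\xi(r))$ is a bijection with $\xi\circ T=\xi$. It preserves the Lebesgue measure of every affine subspace $C$ such that $T(C)\subset C$.*

*Proof.* On an affine space where the first $i-1$ scalar coordinates of $\xi$ are constant, the $i$-th coordinate is affine. Part (a) follows from Fubini's theorem, by descending induction on $i$.

In (b), adding any multiple of $w(\xi(r))$ to $r$ leaves $\xi(r)$ a fixed point. So $\xi\circ T=\xi$, and the inverse of $T$ is $r\mapsto r-w(\xi(r))$.

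For the measure, we use induction on $\dim C$. If $\xi$ is constant on $C$, then $T$ is a translation of $C$. Otherwise, the first coordinate of $\xi$ that is nonconstant on $C$ is affine there. Its level sets are parallel hyperplanes of $C$, and $T$ maps each into itself. The induction hypothesis and Fubini's theorem conclude. ∎

**Lemma B.2.** *Let $\zeta$ be continuous on an open set $\Omega$. Fix block sizes with sum at most $N$. Suppose that auto-regressive codes with these sizes, followed by decoders, approximate $\zeta$ uniformly on $\Omega$ to any precision. Then one such pair recovers $\zeta$ exactly on $\Omega$.*

*Proof.* Let $D_k=m_1+\dots+m_k$. For spaces $V$ of dimension $D_k$, define $g_k(V,r)\in[0,\infty]$ by
$$g_K(V,r)=\operatorname{diam}\zeta\big(\Omega\cap(r+V^\perp)\big),$$
$$g_k(V,r)=\min_{\substack{V'\supset V\\ \dim V'=D_{k+1}}}\ \sup_{r'\in r+V^\perp}g_{k+1}(V',r'),$$
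where the empty set has diameter $0$.

Write the points of $r+V^\perp$ as $r+\Pi_{V^\perp}v$ with $v\in\mathcal R$. Since $\Omega$ is open, this expresses $g_K$ as a supremum of lower semicontinuous functions of $(V,r)$. Lower semicontinuity is preserved by the suprema over $v$. It is also preserved by the minima, because Grassmannians are compact and the relation $V\subset V'$ is closed. In particular, the minima are attained.

Take a code and a decoder with error at most $\varepsilon$. By descending induction on $k$, we have $g_k(V,r)\le2\varepsilon$ whenever $V\supset V_k(r)$. For the inductive step, choose $V'\supset V+V_{k+1}(r)$. Since $\varepsilon$ is arbitrary, $g_0=0$.

Now use the rule that picks, given $(V_k,p_k)$, a space $V'$ for which the supremum above is zero. These choices form a closed relation with compact sections, so taking the lexicographically least projector gives a Borel rule. For the resulting code, $\zeta$ is constant on each set $\Omega\cap H_K(r)$. To decode, project a fixed dense sequence onto $H_K(r)$ and evaluate $\zeta$ at its first term in $\Omega$. ∎

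There are finitely many lists of block sizes with sum less than $N$. So, by Lemma B.2, the uniform statements in Theorems 4.1 and 4.3 follow from the almost-everywhere statements, which we now prove.

### B.2 Proof of Theorem 4.1

We treat both matrix spaces together. Let $\Omega_0=\mathcal R$ in the antisymmetric case, and $\Omega_0=\{X\prec I\}$ in the symmetric case. Put $J(b,X)=\det(I-X)$. We will use the following fact:

$(\ast)$ If $(b,X)\in\Omega_0$ and $X'\ne0$ lies in the matrix space, then $t\mapsto\det(I-X-tX')$ is nonconstant.

In the antisymmetric case, $(\ast)$ follows from $\det(I-Y)^2=\det(I+Y^\top Y)\ge1+\|Y\|_F^2$, applied to $Y=X+tX'$. In the symmetric case, $(I-X)^{-1/2}X'(I-X)^{-1/2}$ has a nonzero real eigenvalue. So the polynomial has a root, while it is nonzero at $t=0$.

Let $\xi$ have dimension less than $N$. By Gram–Schmidt, choose for each code $y$ a unit vector $w(y)$ orthogonal to its features. Put
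$$v(r)=w(\xi(r)),\qquad T_t(r)=r+t\,v(r).$$
By Lemma B.1(b), we have $v\circ T_t=v$, so $T_tT_{t'}=T_{t+t'}$. By the same lemma, each $T_t$ preserves the measure $\lambda=db\,dX$. Let
$$E=\{r:\ J(r)\ne0,\ B_{\zeta(r)}v(r)=0\}$$
be the set of rewards at which $v$ is parallel to the cell.

**Step 1: $E\cap\Omega_0$ is null.** Let $h=1/|J|$ on $E$, and $h=0$ elsewhere. Parametrize each cell $C_z$ by $X\mapsto((I-X)z,X)$. The set of $X$ with $\det(I-X)=0$ is null. So the change of variables $b=(I-X)z$ gives, for $f\ge0$,
$$\int fh\,d\lambda=\int_{\mathbb R^d}\int_{C_z}f(r)\,\mathbf 1\{B_zv(r)=0\}\,dX\,dz.\tag{6}$$

Fix $z$ and $t$, and apply Lemma B.1(b) to the field $t\,w(y)\mathbf 1\{B_zw(y)=0\}$. The resulting map sends $C_z$ into itself, so it preserves $dX$ there. It agrees with $T_t$ on the invariant set $\{B_zv=0\}$. Hence the inner integral in (6) is unchanged when $f$ is replaced by $f\circ T_t$.

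Thus the bijection $T_t$ preserves both $\lambda$ and $h\lambda$, and so $h\circ T_t=h$ almost everywhere. Apply this to all integers $t$. For almost every $r\in E$, the polynomial $t\mapsto J(r+tv(r))^2$ is constant on the integers, hence constant.

If such an $r$ lies in $\Omega_0$, then $(\ast)$ gives $v(r)=(b',0)$ for some $b'$. But then $b'=B_{\zeta(r)}v(r)=0$, which contradicts $\|v(r)\|=1$.

**Step 2: the success set is null.** Let $G=\{r\in\Omega_0\setminus E:\psi(\xi(r))=\zeta(r)\}$. Suppose that $r$ and $T_tr$ both lie in $G$, with $t\ne0$. They have the same code, hence the same fixed point. So $B_{\zeta(r)}v(r)=0$, contradicting $r\notin E$.

The uncountably many sets $T_t(G)$, $t\in\mathbb R$, are therefore disjoint. They all have measure $\lambda(G)$, and $\lambda$ is $\sigma$-finite. Hence $\lambda(G)=0$. ∎

### B.3 Proof of Corollary 4.2

Let $N_0=d(d+1)/2$. Let $\Omega$ be the open unit ball in the antisymmetric example, and take $\varepsilon$ from Theorem 4.1. Cover the bounded set $\zeta(\Omega)$ by disjoint half-open cubes $Q_1,\dots,Q_n$ of diameter at most $\varepsilon/(2N_0+2)$.

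The MDP has an initial state with $n$ actions. Action $i$ leads to an absorbing state with reward $u_i$. There are $N_0$ further absorbing states, whose rewards form $r=(b,X)$. The tasks are the rewards such that $r\in\Omega$ and $u_i=\max_ju_j$ for the index $i$ with $\zeta(r)\in Q_i$.

This set has nonempty interior, because $\zeta$ is continuous and open. The features (2), extended by zero, are well-posed, and their fixed point determines an optimal action.

Consider an auto-regressive code of dimension $D<N_0$, with a policy attached to each code. Restrict the code to rewards supported on the $N_0$ further states. By Theorem 4.1, some level set $H$ of this restriction has $\operatorname{diam}\zeta(H\cap\Omega)>\varepsilon/2$. Since $\zeta(H\cap\Omega)$ is connected, it meets at least $N_0+1\ge D+2$ cubes.

Let $y$ be the code on $H$, and let $a$ be an action that its policy takes with positive probability at the initial state. Choose a set $\mathcal I$ of $D+1$ indices of these cubes, with $a\notin\mathcal I$. There is a nonzero $u$, supported on $\mathcal I$, that is orthogonal to the $D$ features at $y$. After changing its sign if needed, $\max_ju_j=u_i>0$ for some $i\in\mathcal I$.

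Pick $r\in H\cap\Omega$ with $\zeta(r)\in Q_i$. Then $(r,u)$, with reward zero at the initial state, is a task with code $y$. Action $a$ is strictly suboptimal for it, since $u_a=0<u_i$. ∎

### B.4 Proofs of Theorem 4.3 and Proposition 4.4

By the Vandermonde determinant, a proper subspace of $\mathcal R$ contains $\phi_t$ for only finitely many $t$. In both statements, all the spaces $V_k(r)$ are proper. We will apply Lemma B.1(a) to the code truncated after $k$ blocks, whose level sets are the $H_k(r)$.

*Proof of Theorem 4.3.* Let the code have $K<d$ blocks. Let $G_{j,k}$ be the set of $r$ such that $\zeta_1,\dots,\zeta_j$ are all constant on $H_k(r)$. This set is Borel, because constancy can be checked on a dense sequence.

Each $\zeta_i$ is a polynomial in $r$. On an affine space where it is nonconstant, it takes any given value only on a null set. By Lemma B.1(a), the set where decoding succeeds is therefore contained in $G_{d,K}$, up to a null set.

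Next we show that, for $j\ge2$ and $k\ge1$,
$$G_{j,k}\subset G_{j-1,k-1}\quad\text{up to a null set}.\tag{7}$$
Let $r\in G_{j,k}$ and $i<j$. On $H_k(r)$, the constant function $\zeta_{i+1}$ equals $\langle\,\cdot\,,\phi_{\zeta_i(r)}\rangle$. Hence $\phi_{\zeta_i(r)}\in V_k(r)$.

Now take a level set $H$ of the first $k-1$ blocks on which some $\zeta_i$, with $i<j$, is nonconstant. The space $V_k$ is fixed on $H$, so $\zeta_i$ takes finitely many values on $G_{j,k}\cap H$. This intersection is therefore null in $H$, and Lemma B.1(a) gives (7).

After $K$ applications of (7), the success set is contained in $G_{d-K,0}$, up to a null set. This last set is empty, because $\zeta_1(r)=r(0)$ is nonconstant on $\mathcal R$. ∎

*Proof of Proposition 4.4.* The output $z$ is constant on $H_K(r)$. The set $H_K(r)\cap C_z$ is null in $H_K(r)$ unless $\phi_z\in V_K(r)$. So, up to a null set, each success comes with an index $k\geq1$ such that $\phi_z\in V_k(r)\setminus V_{k-1}(r)$.

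Fix $k$ and a level set $H$ of the first $k-1$ blocks. The spaces $V_{k-1}$ and $V_k$ are fixed on $H$, and only finitely many $t$ satisfy $\phi_t\in V_k\setminus V_{k-1}$. For each of them, the equation $\langle r,\phi_t\rangle=t$ defines a hyperplane of $H$. The successes with index $k$ are thus null in $H$, and Lemma B.1(a) concludes. ∎
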